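\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\up}{\overline{p}}
\newcommand{\lp}{\underline{p}}

\title{Uniform Convergence of Near-Optimal Auctions at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morgenstern and Roughgarden learn a near-optimal auction by maximizing empirical revenue over $t$-level auctions. Their bound on the learning error grows with $t$. We show that it need not. In every matroid environment with $n$ independent bidders and valuations in $[1,H]$, a sample of size $\tilde O(nH/\eps^2)$ estimates the revenue of all level auctions at once, with any number of levels, to within $\eps$ times the optimal revenue. This class has infinite pseudo-dimension. The bound is optimal up to logarithmic factors, and it removes the cubic dependence on $1/\eps$ found in earlier uniform convergence bounds for near-optimal auctions. It also holds for weakly dependent bidders, so the best level auction for such bidders can be learned from a nearly linear number of samples. For arbitrary single-parameter settings, we show that uniform convergence to additive error $\eps$ takes $\tilde\Theta(n^4H^2/\eps^2)$ samples in the worst case.
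\end{abstract}

\section{Introduction}

A seller with records of past valuations has a natural way to choose an auction: replay the records against every candidate, and keep the candidate that earns the most. This procedure, \emph{empirical revenue maximization}, is safe when sample averages are accurate for all candidates simultaneously. That property is called \emph{uniform convergence}. It also lets the seller add constraints after seeing the data, or use an approximate optimizer.

Morgenstern and Roughgarden~\cite{MR} proposed \emph{$t$-level auctions} as the candidates. More levels bring this class closer to Myerson's optimal auction~\cite{Myerson}, but also raise its pseudo-dimension. Balancing the two effects gives a sample size proportional to $\eps^{-3}$. Guo, Huang and Zhang~\cite{GHZ} later reached the optimal rate $\eps^{-2}$ with a different algorithm, whose analysis concerns only the one auction it outputs. They argued that analyses covering a whole near-optimal class seem confined to a cubic rate.

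We show that there is no such barrier. For independent or weakly dependent bidders in a matroid environment, the entire class of level auctions converges uniformly at the optimal rate, and extra levels cost nothing.

\subsection{Our Contributions}

Our main result is Theorem~\ref{thm:main}. Consider any matroid environment with valuations in $[1,H]$. Suppose that observing the other bidders changes the probability of any event about one bidder by a factor of at most $\kappa$; independence is the case $\kappa=1$. Then $\tilde O(\kappa^3nH/\eps^2)$ samples give uniform convergence over all level auctions, with error at most $\eps$ times the revenue of the best anonymous price.

Second, for independent bidders in an arbitrary single-parameter setting, we prove a uniform convergence bound that depends only logarithmically on $t$ (Theorem~\ref{thm:general}), and a lower bound that matches it up to logarithmic factors (Theorem~\ref{thm:lower}).

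For independent bidders, these results improve the following three guarantees of~\cite{MR} without changing the learning algorithm. The first two rows concern a $(1-\eps)$-approximation and the last concerns additive error $\eps$.

\begin{center}
\begin{tabular}{llll}
Setting & Bound in \cite{MR} & This paper & Needed for uniform convergence\\\hline
Single item & $\tilde O(nH^2/\eps^3)$ & $\tilde O(nH/\eps^2)$ & $\Omega(nH/\eps^2)$, by \cite{GHZ}\\
Matroid & $\tilde O(n^3H^2/\eps^3)$ & $\tilde O(nH/\eps^2)$ & $\Omega(nH/\eps^2)$, by \cite{GHZ}\\
Single-parameter & $\tilde O(n^5H^3/\eps^3)$ & $\tilde O(n^4H^2/\eps^2)$ & $\Omega(n^4H^2/\eps^2)$, Theorem~\ref{thm:lower}
\end{tabular}
\end{center}

For independent bidders, the number of samples needed to output \emph{one} near-optimal auction was already known up to logarithmic factors~\cite{GHZ,CHMY}, and we do not lower it. Theorem~\ref{thm:main} obtains a stronger conclusion from a weaker hypothesis at the same cost. It evaluates every level auction, so it learns the best member of any subclass, and it does not need independence. Outside matroids, Theorem~\ref{thm:lower} shows that the stronger conclusion has a price.

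\subsection{Related Work}

Cole and Roughgarden~\cite{CR} began the study of the sample complexity of near-optimal multi-bidder auctions. After~\cite{MR}, Devanur, Huang and Psomas~\cite{DHP}, Gonczarowski and Nisan~\cite{GN} and Syrgkanis~\cite{Syr} refined the approach of bounding the error over a restricted class. The best published bound of this kind that we know, for one item and valuations in $[1,H]$, is $\tilde O(nH/\eps^3)$~\cite{DHP}. Alon et al.~\cite{Alon} study uniform convergence of revenue for a single buyer.

Guo, Huang and Zhang~\cite{GHZ} run Myerson's auction on a shaded product of the empirical marginals. For one item they prove an upper bound of $\tilde O(nH/\eps^2)$ and a lower bound of $\Omega(nH/\eps^2)$ for every algorithm, and they also treat matroids with additive error. Guo et al.~\cite{GHTZ} analyze the unshaded product. Chen et al.~\cite{CHMY} go beyond matroids; in the setting of the last row of the table, their algorithm needs at most $\tilde O(n^3H^2/\eps^2)$ samples. All of these algorithms discard the joint information in the sample, so they do not in general approach the best level auction for dependent bidders. Our notion of dependence is the one that Cai and Oikonomou~\cite{CO} derive for Markov random fields. Brustle, Cai and Daskalakis~\cite{BCD} learn auctions for dependent items by first learning such a field.

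Di Gregorio et al.~\cite{DDFS} use chaining to obtain an $\eps^{-2}$ rate for two-agent mechanisms under arbitrary correlation, where uniform convergence fails. Holzman, Moran and Shlimovich~\cite{HMS} study uniform estimation on product spaces for classes of infinite VC dimension.

Our proofs use chaining with brackets, a classical method; see Dudley~\cite{Dudley}, whose treatment of monotone subsets of the square also underlies the staircases in Theorem~\ref{thm:lower}. The ascending view of a matroid auction is in the spirit of~\cite{BVSV}. The sampling step in Lemma~\ref{lem:cutoff} is in the spirit of Karger~\cite{Karger}. Counting boundary cells of a quantile grid, as in Lemma~\ref{lem:cells}, is used for other classes by Harms and Yoshida~\cite{HY}. The main new ingredient is a decomposition of revenue according to the step at which each price is determined, in which every piece has only $O(n)$ parameters.

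\section{Preliminaries}

This section fixes the model and records the one concentration inequality that we use.

\paragraph{Environments and Level Auctions}
An environment is a family $\X$ of feasible sets of winners among $n$ bidders, with $\emptyset\in\X$. In a matroid environment, $\rk$ is the rank function and $k\ge1$ is the rank of the matroid. A set $S$ \emph{spans} $i$ if $\rk(S\cup\{i\})=\rk(S)$. We assume that every bidder in a matroid belongs to some feasible set. A single-item auction has $k=1$.

Until Section~\ref{sec:general}, valuations and bids lie in $[1,H]$. A \emph{$t$-level auction}~\cite{MR} gives bidder $i$ thresholds $\ell_{i,0}\le\dots\le\ell_{i,t-1}$ in $[1,H]\cup\{\infty\}$. Her \emph{level} is the largest $\tau$ with $v_i\ge\ell_{i,\tau}$, or $-1$ if there is none. The auction scans the bidders of nonnegative level from the highest level down, breaking ties by a fixed order. It accepts each bidder whom feasibility allows, and charges each winner her least winning bid. We write $\C_t$ for this class, $\C_\infty=\bigcup_t\C_t$, and $R_A(\mathbf v)$ for the revenue of $A$ on the profile $\mathbf v$.

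\paragraph{Dependence}
A distribution $F$ over profiles is \emph{$\kappa$-dependent} if, for every bidder $i$ and Borel set $B$, almost surely
\[
\kappa^{-1}\Pr[v_i\in B]\;\le\;\Pr[v_i\in B\mid \mathbf v_{-i}]\;\le\;\kappa\Pr[v_i\in B].
\]
Product distributions are $1$-dependent. For another example, let $F$ have density proportional to $\exp(\sum_S\psi_S(\mathbf v_S))$ with respect to a product measure, where $\sum_{S\ni i}\|\psi_S\|_\infty\le d$ for every $i$. The conditional and marginal densities of $v_i$ then lie in $[e^{-2d},e^{2d}]$, so $\kappa=e^{4d}$ works for any $n$.

We use two consequences of the definition. The second follows by revealing the bidders one at a time.
\begin{itemize}
\item[(D1)] If $f\ge0$, the conditional expectation of $f(v_i)$ given any set of other valuations is at most $\kappa\,\E f(v_i)$.
\item[(D2)] For any $z_1,\dots,z_n$, the set $\{j:v_j\ge z_j\}$ stochastically dominates a set that contains each $j$ independently with probability $\Pr[v_j\ge z_j]/\kappa$.
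\end{itemize}

\paragraph{Samples and Concentration}
The seller sees $m$ independent profiles drawn from $F$. For a function $f$ of the profile, $\hE f$ is its sample average and $\dev(f)=|\hE f-\E f|$. The letter $C$ denotes an absolute constant that may change from line to line. Bernstein's inequality~\cite[Theorem 2.10]{BLM} states that if $\E|f|^j\le \frac{j!}{2}\nu y^{j-2}$ for all integers $j\ge2$, then for $x>0$
\begin{equation}\label{eq:bern}
\Pr\Big[\dev(f)>\sqrt{2\nu x/m}+yx/m\Big]\le 2e^{-x}.
\end{equation}
For the indicator of an event of probability at most $\nu$, one may take $y=1$.

\section{$t$-Level Matroid Auctions}\label{sec:matroid}

This section proves the main theorem. We measure error against the revenue of the best anonymous price,
\[
V=\sup_{z\in[1,H]}z\cdot\E\big[\rk\{i:v_i\ge z\}\big].
\]
Each anonymous price is a $1$-level auction, so $V\le\sup_{A\in\C_t}\E R_A$ for every $t$. Taking $z=1$ gives $V\ge k$.

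\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Consider any matroid environment and any $\kappa$-dependent distribution on $[1,H]^n$. Let $\eps,\delta\in(0,\frac12]$ and $\Lambda=\ln(nHm/\delta)$. If
\[
m\ge C_0\,\frac{\kappa^3nH\Lambda^8}{\eps^2},
\]
then with probability at least $1-\delta$, every $A\in\C_\infty$ satisfies $\dev(R_A)\le\eps V$.
\end{theorem}

Section~\ref{sec:steps} rewrites a level auction as a sequence of price increases. Section~\ref{sec:brackets} bounds its revenue from both sides by repeatedly halving this sequence. Each halving doubles the number of pieces and halves the revenue still in doubt, so every round contributes the same sampling error. Section~\ref{sec:cutoff} removes bids that almost never win, which keeps the pieces small. Section~\ref{sec:grid} makes the number of possible pieces finite, and Section~\ref{sec:sum} adds up the errors.

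Throughout, $\rho=e^{-3\Lambda}$, and the constants $C$ do not depend on $C_0$. By the hypothesis on $m$, the logarithms of $n,H,m,\kappa,1/\eps$ and $1/\delta$ are all at most $\Lambda$.

\subsection{Stepwise Auctions}\label{sec:steps}

Call a level auction \emph{stepwise} if its threshold vectors $\ell_0\le\ell_1\le\dots\le\ell_T$ end with $\ell_T=(\infty,\dots,\infty)$, and consecutive vectors differ in at most one coordinate. In a stepwise auction no two bidders share a nonnegative level.

Every level auction has a stepwise form. Append the vector $(\infty,\dots,\infty)$, and pass from each vector to the next by raising one coordinate at a time, starting with the bidder least favored in ties. The bidders are then scanned in the same order as before on every profile, so allocations and payments are unchanged. We consider only stepwise auctions from now on.

Let $S_\tau=\{j:v_j\ge\ell_{j,\tau}\}$. Define the \emph{critical step} of bidder $i$ by
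\[
\theta_i=\min\{\tau:\ S_\tau\setminus\{i\}\text{ does not span }i\}.
\]
It depends only on $\mathbf v_{-i}$. For a single item, it is the step at which her last rival drops out. The greedy scan accepts a bidder of level $\lambda\ge0$ exactly when $S_\lambda\setminus\{i\}$ does not span her, that is, when $\lambda\ge\theta_i$. Hence
\begin{equation}\label{eq:rev}
R_A=\sum_i\ell_{i,\theta_i}\one[v_i\ge\ell_{i,\theta_i}],
\end{equation}
with the convention $\infty\cdot0=0$.

\begin{lemma}\label{lem:few}
On every profile, $\theta_1,\dots,\theta_n$ take at most $2k+1$ distinct values.
\end{lemma}

\begin{proof}
The winners account for at most $k$ values, and $0$ for one more. Let $i$ be a loser with $\theta_i=\tau\ge1$, so that $i\notin S_\tau$. The sets $S_{\tau-1}\setminus\{i\}$ and $S_\tau\setminus\{i\}$ differ, so the one bidder who drops out at this step is not $i$. Thus $i\notin S_{\tau-1}$. Now $S_{\tau-1}$ spans $i$ and its subset $S_\tau$ does not, so $\rk(S_\tau)<\rk(S_{\tau-1})$. The rank falls at most $k$ times.
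\end{proof}

Give step $\tau$ the weight $\pi(\tau)=\Pr[\tau\in\{\theta_1,\dots,\theta_n\}]$. The total weight is at most $3k$, and $\Pr[\theta_i\in I]\le\pi(I)$ for every bidder $i$ and set of steps $I$.

We define nested partitions $\I_0,\I_1,\dots$ of $\{0,\dots,T\}$ into intervals, starting from the trivial partition $\I_0$. Call an interval \emph{long} if it has more than one element. To obtain $\I_{h+1}$, split each long $I\in\I_h$ at a weighted median. This produces a singleton and at most two other intervals, each of the latter of weight at most $\pi(I)/2$. By induction, $\I_h$ has at most $2^{h+1}$ intervals. At most $2^h$ of them are long, and each long one has weight at most $3k2^{-h}$.

\subsection{Bracketing the Revenue}\label{sec:brackets}

Fix \emph{cutoffs} $c_1,\dots,c_n\in[1,H]\cup\{\infty\}$, and put
\[
u_i=v_i\one[v_i\ge c_i],\qquad \mu=\sum_i\E u_i,\qquad R'=\sum_i\ell_{i,\theta_i}\one[u_i\ge\ell_{i,\theta_i}].
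\]
Thus $R'$ counts only the payments of winners who clear their cutoffs. If all cutoffs equal $1$, then $R'=R_A$.

For an interval $I=[a,b]$ of steps, define
\[
\lp_{i,I}=\ell_{i,a}\one[u_i\ge\ell_{i,b}],\qquad
\up_{i,I}=\min\{u_i,\ell_{i,b}\}\one[u_i\ge\ell_{i,a}].
\]
If $I'\subseteq I$, then $\lp_{i,I}\le\lp_{i,I'}\le\up_{i,I'}\le\up_{i,I}$. For $I=\{\tau\}$, both quantities equal $\ell_{i,\tau}\one[u_i\ge\ell_{i,\tau}]$. Therefore the functions
\[
L_h=\sum_{I\in\I_h}\sum_i\one[\theta_i\in I]\,\lp_{i,I},\qquad
U_h=\sum_{I\in\I_h}\sum_i\one[\theta_i\in I]\,\up_{i,I}
\]
satisfy $L_h\le R'\le U_h$. The same holds with any partition into intervals in place of $\I_h$.

The width $w_{i,I}=\up_{i,I}-\lp_{i,I}$ lies in $[0,H]$, depends only on $v_i$, and vanishes when $I$ is a singleton. Let
\[
Z_I=\sum_iw_{i,I},\qquad \mu_I=\E Z_I,\qquad W_I=\sum_i\one[\theta_i\in I]\,w_{i,I}.
\]

\begin{lemma}\label{lem:width}
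For every $h$,
\[
\sum_{I\in\I_h}\mu_I\le2\mu
\qquad\text{and}\qquad
\E[U_h-L_h]=\sum_{I\in\I_h}\E W_I\le2\mu\min\{1,\,3\kappa k2^{-h}\}.
\]
\end{lemma}

\begin{proof}
The width $w_{i,[a,b]}$ is $0$ if $u_i<\ell_{i,a}$, is $u_i$ if $\ell_{i,a}\le u_i<\ell_{i,b}$, and is $\ell_{i,b}-\ell_{i,a}$ if $u_i\ge\ell_{i,b}$. At most one interval of $\I_h$ falls in the second case. Those in the third case contribute at most $u_i$ together. This proves the first inequality.

For the second, $W_I\le Z_I$ gives $\E W_I\le\mu_I$. Since $\theta_i$ depends only on $\mathbf v_{-i}$, property (D1) also gives $\E W_I\le\kappa\pi(I)\mu_I$. Sum over the long intervals.
\end{proof}

\subsection{Discarding Bids That Rarely Win}\label{sec:cutoff}

With all cutoffs equal to $1$, the quantity $\mu$ can be of order $nV$. We choose cutoffs that bring it close to $V$. They must leave the revenue nearly unchanged on the sample as well as in expectation, so we confine the change to a rare event from a small family.

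\begin{lemma}\label{lem:cutoff}
There is a family of at most $e^{Cn\Lambda^2}$ events, each of probability at most $1/m$, with the following property. Every stepwise auction $A$ has cutoffs $c_i\in\{\ell_{i,0},\dots,\ell_{i,T}\}$ and an event $\B$ in the family such that
\[
\mu\le C\kappa\Lambda^2V\qquad\text{and}\qquad 0\le R_A-R'\le kH\,\one_{\B}.
\]
\end{lemma}

\begin{proof}
Let $q_j(z)=\Pr[v_j\ge z]$, $J=\lceil\ln(1/\rho)\rceil$ and $K=2\kappa J$. Let $g_i(\tau)$ be the probability that $i$ is not spanned by a random set containing each $j\ne i$ independently with probability $q_j(\ell_{j,\tau})/K$. This is nondecreasing in $\tau$, and $g_i(T)=1$. Set
\[
\sigma_i=\min\{\tau:g_i(\tau)\ge1/e\},\qquad c_i=\ell_{i,\sigma_i}.
\]

\emph{The bound on $\mu$.} Run $A$ in an auxiliary market. Its valuations are independent and have the same marginals as $F$, and each bidder is present independently with probability $1/K$. A present bidder of level $\lambda\ge0$ wins with probability $g_i(\lambda)$, which is at least $1/e$ if she clears her cutoff. The expected total valuation of the winners is therefore at least $\mu/(eK)$.

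On the other hand, the number of winners with valuation at least $z$ is at most the rank of the set of present bidders with valuation at least $z$. Since $K\ge\kappa$, property (D2) bounds the expectation of this rank by $\E[\rk\{j:v_j\ge z\}]$. Integrating over $z$ gives
\[
\frac{\mu}{eK}\le\int_0^H\E[\rk\{j:v_j\ge z\}]\,dz\le k+V\ln H\le(1+\ln H)V.
\]

\emph{The event $\B$.} The \emph{landmarks} of bidder $j$ are $\infty$ and the points
\[
\max\{z\in[1,H]:q_j(z)\ge2^{-a}\},\qquad a=0,1,\dots,\lceil\log_2(1/\rho)\rceil.
\]
The maxima exist because $q_j$ is left-continuous. There are $O(\Lambda)$ landmarks, and they do not depend on $A$. Let $\ell^+_{j,\tau}$ be the least landmark that is at least $\ell_{j,\tau}$. Then
\[
q_j(\ell^+_{j,\tau})\ge q_j(\ell_{j,\tau})/2-\rho.
\]
Indeed, this is trivial if $q_j(\ell_{j,\tau})<\rho$, and otherwise it follows by taking the least $a$ with $2^{-a}\le q_j(\ell_{j,\tau})$.

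Let $\B$ be the event that some bidder $i$ with $\sigma_i\ge1$ is not spanned by
\[
Q_i=\{j\ne i:\ v_j\ge\ell^+_{j,\sigma_i-1}\}.
\]
Since $Q_i\subseteq S_{\sigma_i-1}\setminus\{i\}$, outside $\B$ we have $\theta_i\ge\sigma_i$ for all $i$. Every winner then clears her cutoff, and $R'=R_A$. On $\B$ we use $0\le R'\le R_A\le kH$.

To bound $\Pr[\B]$, fix $i$ with $\sigma_i\ge1$. Take the union of $J$ independent copies of the random set defining $g_i(\sigma_i-1)$. The union fails to span $i$ only if every copy fails, which has probability at most $e^{-J}\le\rho$. It contains each $j\neq i$ independently, with probability at most $q_j(\ell_{j,\sigma_i-1})/(2\kappa)$. By (D2) and the landmark inequality, it can be coupled to lie inside $Q_i$ except with probability $n\rho$. Hence $\Pr[\B]\le n(n+1)\rho\le1/m$.

Finally we count the possible events $\B$. List the bidders with $\sigma_i\ge1$ in nondecreasing order of $\sigma_i$; there are at most $(n+1)^n$ such lists. Along the list, the values $\ell^+_{j,\sigma_i-1}$ for a fixed $j$ form a nondecreasing sequence of landmarks, for which there are $(n+1)^{O(\Lambda)}$ choices. The list and these $n$ sequences determine $\B$.
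\end{proof}

\subsection{Rounding the Thresholds}\label{sec:grid}

The next lemma reduces the theorem to auctions with thresholds in fixed finite sets. It places no limit on the number of steps.

\begin{lemma}\label{lem:grid}
There are sets $\Gamma_1,\dots,\Gamma_n$ of size at most $e^{C\Lambda}$, not depending on the sample, such that the following holds with probability at least $1-\delta/3$. For every stepwise auction $A$ there is a stepwise auction $A'$, with the thresholds of each bidder $i$ in $\Gamma_i$, such that $\dev(R_A)\le\dev(R_{A'})+\eps V/4$.
\end{lemma}

\begin{proof}
For bidder $i$, choose $O(H/\rho)$ points of $[1,H]$, including $1$ and $H$, so that each open \emph{gap} between consecutive points has length at most $\rho$ and probability at most $\rho$. Equally spaced points together with quantiles suffice. Choose $\xi>0$ smaller than every gap length, and so small that the intervals $(g,g+\xi)$, over all gaps $(g,g')$, have total probability at most $\rho$. Let $\Gamma_i$ consist of the chosen points, the points $g+\xi$, and $\infty$.

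With probability at least $1-2nm^2\rho\ge1-\delta/3$, no bidder has a sampled valuation in an interval $(g,g+\xi)$, or two sampled valuations in one gap. Assume this event. Move a threshold $\ell$ lying in a gap $(g,g')$ to $g+\xi$ if the gap contains a sampled valuation of that bidder which is at least $\ell$, and to $g'$ otherwise. Leave all other thresholds alone. This map is nondecreasing, so it yields a stepwise auction $A'$. It preserves every comparison between a threshold and a sampled valuation. By~\eqref{eq:rev},
\[
|\hE R_A-\hE R_{A'}|\le k\rho.
\]

To compare expectations, take the brackets $L_h,U_h$ of $A$ with all cutoffs equal to $1$, so that $\mu\le nH$. By Lemma~\ref{lem:width}, some $h$ with $2^h\le C\kappa nH/\eps$ has $\E[U_h-L_h]\le\eps k/8$. Form $L',U'$ from the thresholds of $A'$ and the \emph{same} partition $\I_h$. Then $L'\le R_{A'}\le U'$.

The event $\theta_i\le\tau$ depends on the auction only through $\ell_\tau$. These four brackets therefore involve only the thresholds at endpoints of intervals of $\I_h$, of which there are at most $n2^{h+2}$. Each one compares differently with a fresh valuation after being moved with probability at most $\rho$. If no comparison changes, each bracket changes by at most $n\rho$. In any case it changes by at most $nH$. So both $|\E L_h-\E L'|$ and $|\E U_h-\E U'|$ are at most
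\[
\zeta=n\rho+n^2H2^{h+2}\rho\le\frac{C\kappa}{\eps m^3}.
\]
It follows that $|\E R_A-\E R_{A'}|\le\eps k/8+\zeta$. For $C_0$ large enough, $k\rho+\eps k/8+\zeta\le\eps k/4\le\eps V/4$.
\end{proof}

\subsection{The Learning Error}\label{sec:sum}

A piece $W_I$ can be as large as $kH$, but it is dominated by $Z_I$, which is rarely much larger than $H+\kappa\mu_I$. The following lemma lets us use the smaller scale.

\begin{lemma}\label{lem:conc}
Let $Z=\sum_if_i(v_i)$ with $0\le f_i\le H$, let $s=H+\kappa\E Z$, and let $0\le Y\le Z$. For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\dev(Y)\le C\Big(\sqrt{s\,\E Y\cdot x\Lambda/m}+s\,x\Lambda/m\Big).
\]
\end{lemma}

\begin{proof}
We have $e^{f_i/s}\le1+2f_i/s$. Applying (D1) to one bidder at a time gives $\E e^{Z/s}\le e^{2\kappa\E Z/s}\le e^2$. Let $y=s(2\ln m+4)$. For every integer $j\ge2$,
\[
\E\big[Z^j\one[Z>y]\big]\le j!\,(2s)^j\,\E\big[e^{Z/(2s)}\one[Z>y]\big]\le j!\,(2s)^je^{2-y/(2s)}\le\frac{j!\,y^j}{2m}.
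\]
Since $Y^j\le y^{j-1}Y+Z^j\one[Z>y]$, inequality~\eqref{eq:bern} applies with $\nu=y\E Y+y^2/m$. Finally $y\le Cs\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:grid}, it suffices to show that with probability at least $1-2\delta/3$, every stepwise $A$ with thresholds in the sets $\Gamma_i$ has $\dev(R_A)\le3\eps V/4$. Give each such auction the cutoffs of Lemma~\ref{lem:cutoff}, which also lie in the sets $\Gamma_i$. Put
\[
\beta=\frac{n\Lambda^2}{m}\le\frac{\eps^2}{C_0\kappa^3H\Lambda^6}.
\]

\emph{The effect of the cutoffs.} Apply~\eqref{eq:bern} with $x=Cn\Lambda^2$ to each event in the family of Lemma~\ref{lem:cutoff}. With probability at least $1-\delta/3$, all of them have sample frequency at most $C\beta$. Then for every $A$,
\begin{equation}\label{eq:cut}
\dev(R_A-R')\le CkH\beta\le\eps V/4.
\end{equation}

\emph{The pieces.} For a long interval $I\in\I_h$, let $I'$ range over its children in $\I_{h+1}$ and define
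\[
Y_I^-=\sum_{I'}\sum_i\one[\theta_i\in I'](\lp_{i,I'}-\lp_{i,I}),\qquad
Y_I^+=\sum_{I'}\sum_i\one[\theta_i\in I'](\up_{i,I}-\up_{i,I'}).
\]
Then $0\le Y_I^\pm\le W_I\le Z_I$, and
\[
L_{h+1}-L_h=\sum_IY_I^-,\qquad U_h-U_{h+1}=\sum_IY_I^+.
\]
Because $\ell_T$ is infinite, $L_0=0$ and $U_0=Z_{[0,T]}$.

Suppose that $I=[a,b]$ is split at $\tau$. The functions $Y_I^\pm$ and $Z_I$ are determined by the cutoffs, the threshold vectors at steps $a-1,a,\tau-1,\tau,\tau+1,b$, and a constant number of bits recording which of these steps and children exist. Over all auctions and all intervals, there are thus at most $e^{Cn\Lambda}$ pairs $(Y_I^\pm,Z_I)$ and $(U_0,U_0)$. This family does not depend on the sample. Apply Lemma~\ref{lem:conc} to each pair with $x=Cn\Lambda$. With probability at least $1-\delta/3$, simultaneously for all of them,
\begin{equation}\label{eq:piece}
\dev(Y_I^\pm)\le C\Big(\sqrt{\beta s_I\,\E Y_I^\pm}+\beta s_I\Big),\qquad s_I=H+\kappa\mu_I,
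\end{equation}
and the same bound holds for $U_0$ with $I=[0,T]$.

\emph{Summing the pieces.} Fix $A$. Let $D\ge0$ be the least integer with $6\kappa k\mu2^{-D}\le\eps V/4$. Lemma~\ref{lem:width} gives $\E[U_D-L_D]\le\eps V/4$. Lemma~\ref{lem:cutoff} gives $2^D\le C\kappa^2\Lambda^2k/\eps$, so $D\le C\Lambda$.

For $h\le D$, sum over the long intervals of $\I_h$. Using Lemmas~\ref{lem:width} and~\ref{lem:cutoff} and $k\le V$,
\[
\sum_Is_I\le2^hH+2\kappa\mu\le C\kappa^2\Lambda^2HV/\eps.
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(\sum_I\sqrt{s_I\,\E Y_I^\pm}\Big)^2
&\le(2^hH+2\kappa\mu)\cdot2\mu\min\{1,3\kappa k2^{-h}\}\\
&\le6\kappa kH\mu+4\kappa\mu^2\;\le\;C\kappa^3\Lambda^4HV^2.
\end{align*}
Neither bound depends on $h$. By~\eqref{eq:piece}, the deviation of each of $L_{h+1}-L_h$ and $U_h-U_{h+1}$ for $h<D$ is at most
\[
CV\Big(\sqrt{\beta\kappa^3\Lambda^4H}+\beta\kappa^2\Lambda^2H/\eps\Big)\le\frac{C\eps V}{\Lambda\sqrt{C_0}}.
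\]
The same bound holds for $U_0$, since $\E U_0\le2\mu$. For $C_0$ large enough, summing over $h$ shows that $\dev(L_D)$ and $\dev(U_D)$ are at most $\eps V/4$.

Since $L_D\le R'\le U_D$, we conclude that
\[
\dev(R')\le\E[U_D-L_D]+\max\{\dev(L_D),\dev(U_D)\}\le\eps V/2.
\]
Adding~\eqref{eq:cut} completes the proof.
\end{proof}

To compare with Myerson's auction we use the representation theorem of~\cite[Theorem 5.4]{MR}. It states that for a matroid and a product distribution on $[1,H]^n$, the class $\C_t$ contains an auction with at least $1-\eps$ times the optimal revenue once $t\ge C(1/\eps+\log_{1+\eps}H)$.\footnote{The representation theorems of~\cite{MR} are stated for marginals with densities. Their proofs round ironed virtual values, and apply to general marginals when these are read off the concave hull of the revenue curve. A threshold that ought to be strict is moved up by an arbitrarily small amount. Our uniform convergence theorems do not use these results.}

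\begin{corollary}\label{cor:learn}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item For every $\C\subseteq\C_\infty$, even one chosen after seeing the sample, each empirical revenue maximizer over $\C$ has expected revenue at least $\sup_{A\in\C}\E R_A-2\eps V$.
\item For every $t\le\infty$, each empirical revenue maximizer over $\C_t$ earns at least $1-2\eps$ times the best expected revenue in $\C_t$.
\item If $F$ is a product distribution and $C(1/\eps+\log_{1+\eps}H)\le t\le\infty$, it earns at least $1-3\eps$ times the optimal revenue.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, apply the theorem to the maximizer and to any competitor. The second follows from $V\le\sup_{A\in\C_t}\E R_A$, and the third from the representation theorem.
\end{proof}

The third part and the lower bound of~\cite{GHZ} show that the factor $nH/\eps^2$ in Theorem~\ref{thm:main} is necessary, already for one item. Some restriction on dependence is also necessary, as a variant of~\cite[Example 3]{DDFS} shows.

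\begin{example}
Sell one item to two bidders with valuations $3+x$ and $1+x$, where $x$ is uniform on $[0,1]$. Given samples $x^1,\dots,x^m$ and $\xi>0$, assign the first bidder's bid $3+x$ the level $2|\{j:x^j\le x\}|$. Assign the second bidder's bid $1+x$ the level $1+2|\{j:x^j+\xi\le x\}|$. On every sample the first bidder wins and pays at least $3$. On a fresh profile, with probability at least $1-m\xi$, the second bidder wins and pays at most $2$. Thus $\sup_{A\in\C_\infty}\dev(R_A)\ge1$ for every $m$. In particular, $\C_\infty$ has infinite pseudo-dimension.
\end{example}

\section{Single-Parameter $t$-Level Auctions}\label{sec:general}

This section treats an arbitrary environment $\X$ containing $\emptyset$. As in~\cite[Section 6]{MR}, valuations are independent and lie in $[0,H]$, and error is additive.

Fix scores $\Phi_0\le\dots\le\Phi_{t-1}$ and an order on $\X$. Thresholds now lie in $[0,H]\cup\{\infty\}$. A bidder of level $\tau$ has score $\Phi_\tau$, and a bidder of level $-1$ has score $-\infty$.\footnote{In~\cite{MR}, a bidder of level $-1$ cancels the whole sale. We bar only that bidder, as Myerson's auction does when a virtual value is below $-nH$.} The auction chooses a feasible set of greatest total score, breaking ties by the fixed order, and charges each winner her least winning bid. In this section $\C_t$ denotes this class.

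\subsection{The Upper Bound}

\begin{theorem}\label{thm:general}
Let $F$ be a product distribution on $[0,H]^n$, let $0<\eps\le nH/2$, and let $\delta\in(0,\frac12]$. If
\[
m\ge C\,\frac{n^4H^2}{\eps^2}\,\ln^2\frac{n^2H}{\eps}\,\ln\frac{t+1}{\delta},
\]
then with probability at least $1-\delta$, every $A\in\C_t$ satisfies $\dev(R_A)\le\eps$.
\end{theorem}

Write $v_j=F_j^{-1}(u_j)$, where $\mathbf u$ is now uniform on $[0,1]^n$. Given nondecreasing functions $s_j:[0,1]\to\{-\infty,\Phi_0,\dots,\Phi_{t-1}\}$, let $X(\mathbf u)$ be the set chosen at the scores $s_j(u_j)$. The outcome has the following \emph{stability} property. If $X(\mathbf u)=Y$, then raising coordinates in $Y$ and lowering coordinates outside $Y$ leaves the outcome equal to $Y$. This holds because the lead of $Y$ over every other set weakly increases.

Divide the cube into $q^n$ equal cells. Call a cell \emph{pure} if $X$ is constant on its closure.

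\begin{lemma}\label{lem:cells}
The values $s_j(a/q)$, for all $j$ and $0\le a\le q$, determine which cells are pure and the outcome on each pure cell. The impure cells have total volume at most $6n/q$.
\end{lemma}

\begin{proof}
For $Y\in\X$, the \emph{$Y$-best} corner of a cell has its coordinates in $Y$ high and the others low. The \emph{$Y$-worst} corner is the opposite one. By stability, the outcome $Y$ occurs somewhere in the closed cell exactly when it occurs at the $Y$-best corner. It occurs throughout the closed cell exactly when it occurs at the $Y$-worst corner. This proves the first claim.

Let $G_Y$ be the set of grid points with outcome $Y$. Each grid point is the $Y$-best corner of at most one cell, and the $Y$-worst corner of at most one cell. So the number of impure cells in which $Y$ occurs equals the number of $Y$-best corners in $G_Y$ minus the number of $Y$-worst corners in $G_Y$. Every interior grid point is a corner of both kinds. The difference is therefore at most the number of points of $G_Y$ on the boundary of the cube.

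The sets $G_Y$ are disjoint, so there are at most $2n(q+1)^{n-1}$ impure cells. For $q\ge n$ their volume is at most $2en/q$. For $q<n$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $x_i(\mathbf v)$ indicate that $i$ wins. By stability it is nondecreasing in $v_i$, so
\[
R_A(\mathbf v)=\sum_i\int_0^H\big(x_i(\mathbf v)-x_i(\min\{z,v_i\},\mathbf v_{-i})\big)\,dz.
\]
Both terms in the integrand are indicators of sets of the form $S=\{\mathbf u:i\in X(\mathbf u)\}$, for suitable nondecreasing functions $s_j$. It suffices to show that $\dev(\one_S)\le\gamma$ for all such sets, where $\gamma=\eps/(2nH)$.

For $q=2^h$, let $S_h^-$ be the union of the pure cells on which $i$ wins. Let $S_h^+$ be the union of $S_h^-$ and the impure cells. Taking the cells half-open, we have on $[0,1)^n$
\[
S_h^-\subseteq S_{h+1}^-\subseteq S\subseteq S_{h+1}^+\subseteq S_h^+.
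\]
Each of $S_0^\pm$ is empty or the whole cube, so it has deviation $0$. By Lemma~\ref{lem:cells}, the sets $S_{h+1}^-\setminus S_h^-$ and $S_h^+\setminus S_{h+1}^+$ have probability at most $6n2^{-h}$. As $S$ varies, they range over at most $2n(t+1)^{n(2^{h+1}+1)}$ sets.

Put $\eta=\ln((t+1)/\delta)$ and apply~\eqref{eq:bern} with $x=Cn2^h\eta$. With probability at least $1-\delta$, for all $h$, each of these sets has deviation at most
\[
C\Big(\sqrt{n^2\eta/m}+n2^h\eta/m\Big).
\]
Let $D=\lceil\log_2(12n/\gamma)\rceil$, so that $S_D^+\setminus S_D^-$ has probability at most $\gamma/2$. Summing over $h<D$ gives
\[
\dev(\one_S)\le\frac\gamma2+C\left(D\sqrt{\frac{n^2\eta}{m}}+\frac{n^2\eta}{\gamma m}\right),
\]
which is at most $\gamma$ under the hypothesis on $m$.
\end{proof}

Rounding ironed virtual values in $[-nH,H]$ down to multiples of $\eps/n$ gives a level auction with $t=O(n^2H/\eps)$ whose revenue is within $\eps$ of optimal~\cite[Theorem 6.2]{MR}. We obtain the following consequence.

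\begin{corollary}
With these scores and $\tilde O(n^4H^2/\eps^2)$ samples, with probability at least $1-\delta$, every empirical revenue maximizer over $\C_t$ has expected revenue within $3\eps$ of optimal.
\end{corollary}

\subsection{The Lower Bound}

Theorem~\ref{thm:main} gives error $\tilde O(\sqrt{n/m})$ relative to the largest possible revenue, while Theorem~\ref{thm:general} gives $\tilde O(n/\sqrt m)$. We now show that this difference is real, even in downward-closed environments. The construction makes most of the revenue depend on the parity of many pairwise comparisons.

\begin{theorem}\label{thm:lower}
Let $n\ge24$ and $r=\lfloor n/3\rfloor$. Use the scores $\Phi_\tau=\tau$, and break ties in favor of larger sets. There is a downward-closed environment with the following property. For every $m\geq1$, with $q=\max\{r,2\lceil\sqrt m\rceil\}$, there is a product distribution on $[0,H]^n$ such that for all $t\ge3q+2$,
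\[
\Pr\Big[\sup_{A\in\C_t}\dev(R_A)\ge\frac{r^2H}{16q}\Big]\ge\frac1{60}.
\]
Hence, for $\eps\le nH/C$ and $\delta<1/60$, uniform convergence to error $\eps$ requires $\Omega(n^4H^2/\eps^2)$ samples, already with $t=O(n^2H/\eps)$.
\end{theorem}

\begin{proof}
There are $r$ pairs of bidders $(a_j,b_j)$ and $r$ further bidders, called \emph{buyers}. Any remaining bidders never win. A maximal feasible set contains one bidder from each pair. It also contains all the buyers if the number of chosen $a_j$'s is even, and no buyers otherwise. The environment consists of all subsets of these sets.

Each buyer has valuation $H$. The paired bidders have independent valuations, uniform on $[0,H/(8q))$. Divide this range into $q$ equal intervals, numbered $1,\dots,q$.

For $\omega\in\{\pm1\}^{r\times q}$, define an auction $A_\omega$ as follows. In interval $c$, bidder $a_j$ has level $3c+\omega_{j,c}$ and bidder $b_j$ has level $3c$. A buyer has level $0$ if she bids $H$, and level $-1$ otherwise. These levels are nondecreasing in the bids, so $A_\omega\in\C_t$.

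The auction selects the higher-scoring bidder of each pair. If the two lie in different intervals, this is the one with the higher valuation. If both lie in interval $c$, we say that the profile lies in \emph{square} $(j,c)$, and $\omega_{j,c}$ decides. Let $\chi_\omega=1$ if the number of selected $a_j$'s is even, and $\chi_\omega=-1$ otherwise. The buyers win exactly when $\chi_\omega=1$, and each then pays $H$. Therefore
\begin{equation}\label{eq:parity}
0\le R_{A_\omega}-\frac{rH}{2}(1+\chi_\omega)\le\frac{rH}{8q}.
\end{equation}
The function $\chi_\omega$ is a product of $r$ independent signs, one per pair. By symmetry outside the squares, each has mean at most $1/q$ in absolute value. So $|\E\chi_\omega|\le q^{-r}$.

Call a sample \emph{free} if it lies in a square containing no other sample. Let $N$ be the number of free samples, and choose one such square for each. Changing $\omega$ on that square reverses $\chi_\omega$ on that sample and on no other. We can thus make $\chi_\omega$ equal to $1$ on all free samples, or to $-1$ on all of them, without affecting the rest. For one of the two choices, $|\hE\chi_\omega|\ge N/m$.

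It remains to bound $N$. Since $r\le q$, a sample lies in some square with probability between $r/(2q)$ and $r/q$. Given that it does, its first square contains no other sample with probability at least $1-m/q^2\ge3/4$. With $M=mr/q\ge1$, this gives $\E N\ge3M/8$. Also $N$ is at most a binomial variable of mean at most $M$, so $\E N^2\le M^2+M\le2M^2$. By the Paley--Zygmund inequality, $N\ge3M/16$ with probability at least $9/512>1/60$.

In that event, \eqref{eq:parity} and $r\ge8$ give, for some $\omega$,
\[
\dev(R_{A_\omega})\ge\frac{rH}2\Big(\frac{3r}{16q}-q^{-r}\Big)-\frac{rH}{8q}
\ge\frac{rH}{q}\Big(\frac{3r}{32}-\frac14\Big)\ge\frac{r^2H}{16q}.
\]
For the last sentence of the theorem, note that $q\le\max\{r,4\sqrt m\}$. If $\eps\le nH/C$ and $m\le n^4H^2/(C\eps^2)$, then $r^2H/(16q)>\eps$ and $q=O(n^2H/\eps)$.
\end{proof}

\section*{Open Questions}

Three statistical questions remain.
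\begin{enumerate}
\item Theorem~\ref{thm:lower} limits uniform convergence, but it does not show that the empirical revenue maximizer itself performs badly. Can the maximizer match the bounds of~\cite{CHMY} outside matroids?
\item What is the right dependence on $\kappa$ in Theorem~\ref{thm:main}? We do not claim that the exponent $3$, or the power of the logarithm, is optimal.
\item Does Theorem~\ref{thm:general} extend to $\kappa$-dependent bidders?
\end{enumerate}
Our results do not address the computational question raised in~\cite{MR}. They do show that, in matroid environments, any algorithm that approximately maximizes empirical revenue over any class of level auctions keeps its approximation guarantee, up to an additive $2\eps V$, with the sample size of Theorem~\ref{thm:main}.

\end{document}
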